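# Recovering beliefs from prediction markets: a pathwise approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The price in a prediction market confounds what traders believe with how rich and how risk averse they are. We show that the path of prices does not. When traders are drawn independently from a fixed population and trade against the logarithmic market scoring rule, a single price path almost surely determines the entire distribution of their beliefs, under mild conditions and with no knowledge of their utilities or wealths. If liquidity $b_t$ increases to infinity, recovery for all populations of suitably risk-averse traders is possible if and only if $\liminf b_t/\log t=0$. Above this threshold, two populations whose mean beliefs differ by almost $1/2$ can generate the same prices forever. Finally, a market maker that chooses its own quotes, with liquidity $b$ and worst-case loss $B$, can estimate the mean belief from $T$ trades with squared error of order $1/\min(T,B+T/b)$. This rate cannot be improved, even with two outcomes.

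## 1 Introduction and literature review

What does a prediction market tell us about the beliefs of its traders? Manski [14] showed that with risk-neutral, budget-constrained traders, an equilibrium price $\pi$ only confines the mean belief to $(\pi^2,2\pi-\pi^2)$. Wolfers and Zitzewitz [20] replied that with logarithmic utility the price is the wealth-weighted mean belief. The meaning of a price thus depends on preferences that the observer does not know.

Frongillo, Della Penna and Reid [7] proposed looking at the whole stochastic process of prices, with independently drawn traders facing an automated market maker. They related its stationary point to the Walrasian equilibrium and its dynamics to mirror descent. They also asked how liquidity ought to grow, and suggested the rate $\sqrt t$. Later work describes price updates [2], limiting prices [19, 22] and forecast error [5] for various classes of preferences. These results go from a population to its prices.

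Results in the opposite direction have needed information about preferences. Gandhi and Serrano-Padial [6] estimate the beliefs of risk-neutral bettors from many races. Peysakhovich and Plagborg-Møller [17] estimate the mean belief from scoring rule reports when the distribution of risk attitudes is known. Closest in spirit, Hugonnier and Nik Nejad [11] recover the distribution of wealth across beliefs from equilibrium price paths, in a continuous-time economy with constant relative risk aversion. Groeger [8] obtains bounds on beliefs from order books, while [3] identifies preferences and [13] infers the outcome. Paying in lottery tickets can remove the effect of risk attitudes [1], but changes the contracts being traded.

We solve the inverse problem in the model of [7], with ordinary cash contracts and unknown, heterogeneous utilities. There are three results.

First, Theorem 1 shows that at any fixed liquidity, one price path of the logarithmic market scoring rule (LMSR) [10] determines the belief distribution. This holds for every population when there are two outcomes. With more outcomes it holds whenever beliefs are a mixture of a density and atoms. Both cases include Manski's traders. In contrast, even the full stationary distribution of the price fails to determine the mean belief.

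Second, Theorem 2 characterizes the growing liquidity schedules that preserve this information, with no restriction on the belief distribution. The threshold is $\log t$, so the $\sqrt t$ schedule does not preserve it.

Third, the LMSR can need exponentially many trades in $b$ to reveal the mean belief. Theorem 3 gives a bounded-loss market maker that avoids this delay, and a matching lower bound.

The starting point is that the direction of an LMSR trade compares the trader's belief with the price, whatever her utility. This follows from first-order conditions like those of [2, 17], and makes the market resemble an up-and-down experiment [4]. The difficulty is that the traders choose where the comparisons are made. The prices they visit depend on their unknown utilities and can form a set of measure zero. We show that these prices nevertheless suffice. The logarithm arises as it does in simulated annealing [9].

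## 2 Model

There are $n\ge2$ outcomes, and contract $i$ pays one dollar in outcome $i$. The market maker uses the LMSR cost function $C_b(q)=b\log\sum_i e^{q_i/b}$ with liquidity $b$. A trader who moves the price from $\pi$ to $\pi'$ has net payoff $z_i=b\log(\pi_i'/\pi_i)$ in outcome $i$. The available payoffs are therefore those with

$$\sum_i\pi_ie^{z_i/b}=1.\tag{1}$$

A trader's *type* is $\theta=(p,u,W)$. Her belief $p$ lies in the open simplex and her wealth is $W>0$. Her utility $u$ is concave and continuously differentiable on $(0,\infty)$, with $u'>0$ and $u(0):=u(0+)$. She maximizes $\sum_ip_iu(W+z_i)$ subject to (1) and $z_i\ge-W$. She is *cautious* if $u$ is strictly concave and $u'(0+)=\infty$, as for Kelly bettors and all other risk-averse traders with constant relative risk aversion.

A *population* is a distribution over types with $\mathbb EW<\infty$. Belief, utility and wealth may be arbitrarily dependent. A population is cautious if its types are.

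A *schedule* is a known sequence $0<b_1\le b_2\le\cdots$. The market opens at the uniform price. At time $t$, an independent type $\theta_t$ trades at liquidity $b_t$, starting from the price her predecessor left. We call the schedule *slow* if

$$\liminf_{t\to\infty}b_t/\log t=0.$$

Constant schedules are slow.

Let $d=n-1$. We represent beliefs and prices in $\mathbb R^d$ by their log-odds $x_j=\log(p_j/p_n)$ and $y_j=\log(\pi_j/\pi_n)$, with the convention $x_n=y_n=0$. Writing $r_j=z_j-z_n$, the update is

$$y_{t+1}=y_t+r(\theta_t,y_t,b_t)/b_t.\tag{2}$$

The *belief distribution* $P$ is the law of $x$. Vector inequalities are coordinatewise, and $F_P(y)=P(x\le y)$.

We say that the price path *reveals beliefs* on a class of populations if there is one map $\Psi$ such that $\Psi(y_1,y_2,\dots)=P$ almost surely for every population in the class.

### 2.1 The structure of demands

**Lemma 1.** *Fix a type and $\beta>0$, and write $a_i=\log(p_i/\pi_i)$. The optimal payoff $z$ exists, is unique, and has the following properties.*

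1. *If $a_i\ge a_k$ then $0\le z_i-z_k\le b(a_i-a_k)$. The vectors $z$ and $a$ have the same maximizing coordinates. For a cautious type, $a_i>a_k$ implies $z_i>z_k$.*
2. *$\pi\cdot z\le0$ and $0\le W+z_i\le W/\pi_i$.*
3. *For each $\delta>0$ there is $\kappa>0$ such that $\max z-\min z\ge\kappa$ whenever $b\ge\beta$ and $\max a-\min a\ge\delta$.*
4. *$\max z\to\infty$ as $\min\pi\to0$, uniformly in $b\ge\beta$.*
5. *$z$ is continuous in $(\pi,b)$. For a cautious type it extends continuously to $b=\infty$, where it still orders the outcomes exactly as $a$ does.*

*Proof.* For $v>-W$ put

$$\psi(v)=-\log\frac{u'(W+v)}{u'(W)},\qquad h_b(v)=\frac vb+\psi(v).$$

The function $h_b$ is continuous, strictly increasing and unbounded above, with $h_b(0)=0$. Let $g_b$ be its inverse, extended by the value $-W$ below the range of $h_b$. Then $g_b$ is nondecreasing and $b$-Lipschitz, and is strictly increasing where it exceeds $-W$. By the intermediate value theorem there is $c\in[\min a,\max a]$ for which

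$$z_i=g_b(a_i-c)\tag{3}$$

satisfies (1).

Any solution of (1) and (3) is the unique optimum. Indeed, the derivative of $p_iu(W+v)-u'(W)e^cb\,\pi_ie^{v/b}$ has the sign of $a_i-c-h_b(v)$, so $z_i$ uniquely maximizes this function on $[-W,\infty)$. Now sum over $i$ and use (1).

By (1), $\min z\le0\le\max z$. Property 1 then follows from (3), noting that $g_b>-W$ everywhere for a cautious type. Property 2 follows from (1) and $e^v\ge1+v$.

For property 3, if $\min z=-W$ then $\max z-\min z\ge W$. Otherwise

$$\delta\le h_b(\max z)-h_b(\min z)\le h_\beta(\max z)-h_\beta(\min z),$$

and we use continuity of $h_\beta$ at $0$.

For property 4, suppose $\max z\le M$ along a sequence with $\min\pi\to0$ and $b\ge\beta$. Then $c\ge\max a-h_\beta(M)\to\infty$. An outcome with $z_i>-W/2$ has $a_i\ge c+h_\beta(-W/2)$, so the total price of such outcomes tends to zero. Since $b(e^{v/b}-1)$ is increasing in $v$ and nonincreasing in $b$,

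$$0=\sum_i\pi_i\,b(e^{z_i/b}-1)\le\beta(e^{-W/(2\beta)}-1)+o(1),$$

a contradiction.

For property 5, $z$ and $c$ are bounded along any convergent sequence of pairs $(\pi,b)$. If $b$ has a finite limit, their limit points satisfy (1) and (3), and uniqueness applies. If $b\to\infty$ and the type is cautious, then $\psi(z_i)=a_i-c-z_i/b$ is bounded, so $z_i$ stays away from $-W$. Every limit point solves

$$\psi(z_i)=a_i-c,\qquad \pi\cdot z=0.\tag{4}$$

As $\psi$ is strictly increasing, this system has at most one solution, and that solution is ordered as $a$ is. $\square$

Property 1 says that each $y_i-y_k$ moves weakly towards $x_i-x_k$ and does not pass it. For every trader it also gives

$$r\le0\iff x\le y,\qquad r=0\iff x=y.\tag{5}$$

For cautious traders, $\operatorname{sign}r_j=\operatorname{sign}(x_j-y_j)$ for every $j$.

## 3 Recurrence and exploration

Let $L\subseteq\mathbb R^d$ be the closed set of subsequential limits of $(y_t)$. In this section we show that $L$ is large. Our tool says that, under a slow schedule, the price keeps returning to any place to which a lucky run of $O(b_t)$ traders can take it.

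**Lemma 2.** *Fix a population and a slow schedule. There is a compact $K\subset\mathbb R^d$ with the following property. Let $U$ be open, let $A\supseteq K$ be closed, and let $\Phi:A\to[0,\infty)$ be continuous. Suppose there are $\rho\in(0,1)$ and $t_0$ such that, whenever $t\ge t_0$ and $y_t\in A\setminus U$, with conditional probability at least $\rho$ we have*

$$y_{t+1}\in A\quad\text{and}\quad\Phi(y_{t+1})\le\Phi(y_t)-\rho/b_t.$$

*Then almost surely $U$ is visited infinitely often.*

*Proof.* Let $V(y)=-\sum_i\log\pi_i\ge0$. A trade changes $V$ by

$$-\sum_iz_i/b_t\le(nW-\max z)/b_t.$$

By Lemma 1(4) and Fatou's lemma, there is a compact $K$ outside which $\mathbb E\max z\ge n\mathbb EW+1$ for all $b\ge b_1$. The expected change in $V$ is thus at most $-1/b_t$ outside $K$, and at most $n\mathbb EW/b_1$ everywhere.

Fix $T>t_1\ge t_0$ and stop the process at time $T$. By optional stopping, the expected time to reach $K$ or be stopped, starting from $y$, is at most $b_TV(y)$.

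Put $m=\lfloor b_T\max_K\Phi/\rho\rfloor+1$. Starting at time $t_1$, wait until the price is in $K$, run for $m$ steps, and repeat. Call each run an attempt. Since $\Phi\ge0$, it cannot fall by $\rho/b_T$ on all $m$ steps. So each attempt visits $U$ or reaches time $T$ with conditional probability at least $\rho^m$. The conditional expected length of an attempt and the wait that follows it is at most

$$m+b_T\big(\max_KV+mn\mathbb EW/b_1\big)=O(b_T^2).$$

If $\tau$ is the first time from $t_1$ onwards at which the price is in $U$, we obtain

$$\mathbb E[\min(\tau,T)-t_1]\le b_T\,\mathbb EV(y_{t_1})+O(b_T^2)\rho^{-m}\le e^{Cb_T},$$

with $C$ independent of $T$. Hence $\Pr(\tau=\infty)\le e^{Cb_T}/(T-t_1)$. For a slow schedule this tends to zero along a subsequence, and $t_1$ was arbitrary. $\square$

The first consequence is that the price keeps returning to every belief in the population.

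**Lemma 3.** *For every population and slow schedule, $\operatorname{supp}P\subseteq L$ almost surely.*

*Proof.* Use the norm $\|v\|=\max_{i,k\le n}(v_i-v_k)$, where $v_n=0$. Fix $x^*\in\operatorname{supp}P$ and $\delta>0$. Take $A=\mathbb R^d$, $U=\{y:\|y-x^*\|<4\delta\}$ and

$$\Phi(y)=\sum_{i<k\le n}\big(|(y_i-y_k)-(x_i^*-x_k^*)|-\delta\big)_+.$$

For some $\kappa>0$, a set of types of positive probability has $\|x-x^*\|\le\delta$ and satisfies Lemma 1(3) with constants $\delta$, $\kappa$ and $\beta=b_1$. By Lemma 1(1), such a trader increases no term of $\Phi$.

If $y\notin U$, then $\max a-\min a=\|x-y\|\ge3\delta$. Consider a pair of outcomes attaining this difference. Its term in $\Phi$ is at least $\delta$, and its log-odds move by at least $\kappa/b_t$. So $\Phi$ falls by at least $\min(\delta b_1,\kappa)/b_t$, and Lemma 2 applies. Finally, let $\delta\to0$ along a sequence and let $x^*$ range over a countable dense subset of the support. $\square$

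To handle arbitrary belief distributions we need prices away from the support. For nonempty $J\subseteq\{1,\dots,d\}$ and $s\in\{\pm1\}^J$, define the orthant

$$O_s(y)=\{x:s_j(x_j-y_j)>0\text{ for all }j\in J\},$$

which depends only on $y_J$. The next lemma says that the market either reaches a given target, or reaches a price which shows that almost no beliefs lie beyond the target.

**Lemma 4.** *Let the population be cautious. Suppose that either*

- *(i) the schedule is slow and $b_t\to\infty$, or*
- *(ii) $b_t=b$ is constant, $W$ is independent of $p$, and $\Pr(W<\epsilon)>0$ for all $\epsilon>0$.*

*Then almost surely the following holds for every $J$, every $w\in\mathbb R^J$, and every box $X=[-M,M]^d\supseteq K$ with $M$ an integer. There is $y\in L\cap X$ such that $y_J=w$ or, for some $s$,*

$$s_j(w_j-y_j)\ge0\ \text{ for all }j\in J,\qquad P(O_s(y)\cap X)=0.\tag{6}$$

*Proof.* Fix $J$ and $X$. Let $G(w)$ be the set of $y\in X$ satisfying one of the two alternatives. Since $y\mapsto P(O_s(y)\cap X)$ is lower semicontinuous, the set $\{(w,y):y\in G(w)\}$ is closed. By compactness of $L\cap X$ it therefore suffices to treat rational $w$. For a fixed $w$, it suffices to show that each open $U\supseteq G(w)$ is almost surely visited infinitely often.

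Let $\Phi(y)=\|y_J-w\|_\infty$, and choose $\epsilon>0$ with $\Phi\ge\epsilon$ on the compact set $X\setminus U$. Let $\eta>0$ be the smallest price of any contract on $X$. By Lemma 1(2), a trade from $X$ moves each coordinate by at most $W/(\eta b_t)$. Let $\Theta$ be the set of types with $x\in X$, restricted in case (ii) to those with $W\le\epsilon\eta b/2$. Define

$$\Theta_k(y,s)=\{\theta\in\Theta:\ W\le k,\ \ s_jr_j(\theta,y,b')>1/k\ \text{ for all }j\in J,\ b'\in[b_1,\infty]\}.$$

By Lemma 1(1) and 1(5), these sets increase with $k$ to $\{\theta\in\Theta:x\in O_s(y)\}$. For fixed $\theta$, membership is an open condition on $y$. Hence $\Pr\Theta_k(y,s)$ is lower semicontinuous in $y$.

The compact sets

$$D_s=\{y\in X\setminus U:s_j(w_j-y_j)\ge0\text{ for all }j\in J\}$$

cover $X\setminus U$. On $D_s$ condition (6) fails, so $\lim_k\Pr\Theta_k(y,s)>0$. Here we use independence in case (ii). By compactness there is a single $k$ such that $\Pr\Theta_k(y,s)>1/k$ for all $s$ and all $y\in D_s$.

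Suppose $y_t\in D_s$ and $\theta_t\in\Theta_k(y_t,s)$, with $t$ large enough in case (i) that $k/(\eta b_t)\le\epsilon/2$. The price stays in $X$ by Lemma 1(1). Each coordinate $j\in J$ moves in direction $s_j$ by between $1/(kb_t)$ and $\epsilon/2$. It either gets closer to $w_j$ by at least $1/(kb_t)$, or ends within $\epsilon/2$ of $w_j$. Since $\Phi(y_t)\ge\epsilon$, the value of $\Phi$ falls by at least $1/(kb_t)$. Apply Lemma 2 with $A=X$. $\square$

## 4 Price paths as opinion polls

We first note that the order in which prices occur is essential.

**Example: one stationary distribution, two markets.** Take $n=2$, $b=1$ and $W>\ell>0$. Risk-neutral traders with $x$ uniform on $[0,\ell]$ set $y_{t+1}=x_t$. Traders with $u(w)=-e^{-w}$ and $x$ uniform on the two points $\{0,\ell\}$ set $y_{t+1}=(y_t+x_t)/2$, by (3). In both markets the stationary distribution is uniform on $[0,\ell]$. As $\ell\to\infty$, the mean belief tends to $1$ in the first market and to $3/4$ in the second.

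The path also tells us how traders respond to each recurrent price. Suppose that $b_t$ is constant, or that $b_t\to\infty$ and the population is cautious. Let $\mu_y$ be the law of $r(\theta,y,b_\infty)$, where $b_\infty=\lim b_t$.

**Lemma 5.** *There is a rule, not depending on the population, which almost surely obtains $\mu_y$ from the path for all $y\in L$.*

*Proof.* The trades $r_t=b_t(y_{t+1}-y_t)$ are observed. Fix a countable family of bounded continuous functions that determines measures on $\mathbb R^d$. For $f$ in the family and an open rational box $U$ visited infinitely often, let $A_Uf$ be the upper limit of the running average of $f(r_t)$ over times with $y_t\in U$.

By the strong law for bounded martingale differences, almost surely none of these countably many numbers changes if we replace $f(r_t)$ by $\mathbb E_\theta f(r(\theta,y_t,b_t))$. This expectation is continuous in price and liquidity by Lemma 1(5). Hence $A_Uf\to\int f\,d\mu_y$ as $U$ shrinks to any $y\in L$. $\square$

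Call a probability distribution $Q$ on $\mathbb R^d$ *compatible* with the path if

$$F_Q(y)=\mu_y(r\le0)\quad\text{and}\quad Q(\{y\})=\mu_y(\{0\})\qquad\text{for all }y\in L.$$

Call it *fully compatible* if, for all $y\in L$, the sign vector of $x-y$ under $Q$ has the same law as the sign vector of $r$ under $\mu_y$. By Lemma 1, $P$ is always compatible, and it is fully compatible for cautious populations.

Our map $\Psi$ returns the compatible distribution if there is exactly one. Otherwise it returns the fully compatible distribution if there is exactly one, and an arbitrary value if not.

**Theorem 1.** *At every fixed liquidity, the price path reveals beliefs on the class of populations satisfying at least one of the following conditions:*

- *(a) $n=2$;*
- *(b) $P$ is a mixture of an absolutely continuous and a discrete distribution;*
- *(c) the population is cautious, $W$ is independent of $p$, and $\Pr(W<\epsilon)>0$ for all $\epsilon>0$.*

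*Proof.* In cases (a) and (b), let $Q$ be compatible. By Lemma 3, $Q$ and $P$ have the same distribution function and the same point mass at each point of $\operatorname{supp}P$.

(a) Every finite endpoint of a component interval of $\mathbb R\setminus\operatorname{supp}P$ lies in the support. So $Q$, like $P$, gives each such interval mass zero. Hence $F_Q=F_P$ everywhere.

(b) We use the following fact.

$(*)$ *If two finite measures agree on every cube $(y,y+\epsilon\mathbf 1]$ whose corners all lie in a Borel set $A$, then their absolutely continuous parts have equal densities almost everywhere on $A$.*

To prove it, let $x$ be a Lebesgue density point of $A$. For each $v\in\{0,1\}^d$, the set of $y\in x+[-\epsilon,0]^d$ with $y+\epsilon v\notin A$ has volume $o(\epsilon^d)$. So for small $\epsilon$, some such $y$ has all $2^d$ corners in $A$. These cubes shrink nicely to $x$, and the differentiation theorem for measures [18, Theorem 7.14] gives $(*)$.

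By inclusion–exclusion, $(*)$ applies to $P$ and $Q$ with $A=\operatorname{supp}P$. Thus the absolutely continuous part of $Q$ dominates that of $P$. The discrete part of $Q$ also dominates that of $P$. So $Q\ge P$, and as both have mass one, $Q=P$.

(c) Let $Q$ be fully compatible and put $\nu=Q-P$. We show by induction on $|J|$ that the marginal of $\nu$ on the coordinates $J$ vanishes. For $J=\emptyset$, this says that $\nu$ has total mass zero.

For the inductive step, take $w\in\mathbb R^J$ such that neither measure charges any hyperplane $\{x_j=w_j\}$. If $s$ and $s'$ differ in one coordinate, the inductive hypothesis gives

$$\nu(O_s(w))+\nu(O_{s'}(w))=0.$$

Therefore $H=|\nu(O_s(w))|$ does not depend on $s$.

Let $y\in L\cap X$ be given by Lemma 4. If $y_J=w$, full compatibility gives $H=0$. Otherwise (6) holds for some $s$. Then $O_s(w)\subseteq O_s(y)$, and

$$Q(O_s(y))=P(O_s(y))\le P(\mathbb R^d\setminus X).$$

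In either case $H\le P(\mathbb R^d\setminus X)$. Letting $X$ grow gives $H=0$. The two marginals thus have equal distribution functions on a dense set, and so are equal. Taking $J=\{1,\dots,d\}$ completes the proof. $\square$

### 4.1 Confidence sets from finite paths

The map $\Psi$ uses the infinite path. When beliefs have a density, there is also a consistent procedure that uses finite paths. Enumerate the bounded open rational boxes as $U_1,U_2,\dots$, and let $m_k$ count the visits to $U_k$ up to time $T$. For $\alpha\in(0,1)$, let $\mathcal Q_T$ be the set of distributions $Q$ such that, whenever $m_k\ge1$,

$$\Big|\sum_{t\le T:\,y_t\in U_k}\big(\mathbf 1\{y_{t+1}\le y_t\}-F_Q(y_t)\big)\Big|\le\sqrt{2m_k\log(8k^2m_k^2/\alpha)}.$$

**Corollary 1.** *For every population and schedule, with probability at least $1-\alpha$ we have $P\in\mathcal Q_T$ for all $T$. If the schedule is slow and $P$ has a density, then almost surely on this event every sequence $Q_T\in\mathcal Q_T$ converges weakly to $P$.*

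*Proof.* By (5), the summands for $Q=P$ are martingale differences bounded by one. Azuma's inequality bounds the failure probability by $\sum_{k,m}\alpha/(4k^2m^2)\le\alpha$.

For the second claim, let $Q$ be a weak limit point of $(Q_T)$ on the compact space $[-\infty,\infty]^d$. If a rational box $(l,h)$ meets $L$, the average of $F_{Q_T}-F_P$ over its visits tends to zero. By monotonicity, $Q(x<l)\le F_P(h)$ and $Q(x\le h)\ge F_P(l)$. Shrinking the box gives

$$Q(x<y)\le F_P(y)\le Q(x\le y)\qquad\text{for all }y\in L.$$

So $F_Q=F_P$ on $L$ outside countably many hyperplanes. Lemma 3 and $(*)$ give $Q\ge P$, and hence $Q=P$. $\square$

## 5 The liquidity threshold

A liquid market rarely leaves the neighbourhood of a stable equilibrium. Within that neighbourhood, an extreme but risk-averse trader can behave exactly like a moderate one.

**Proposition 1.** *For every $n$ and $\epsilon>0$, there are constants $c,b_0>0$ and two cautious populations, each consisting of two types of unit wealth, with the following properties. Their mean beliefs in outcome 1 differ by at least $1/2-\epsilon$. For any schedule with $b_1\ge b_0$ and any $T\le\infty$, their price paths can be coupled to agree up to time $T$ with probability at least*

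$$1-2\sum_{t\le T}e^{-cb_t}.$$

*Proof.* All our beliefs will have $p_2=\dots=p_n$. By Lemma 1(1), payoffs and prices then have the same symmetry. So the price is described by $\xi=\log(\pi_1/\pi_n)$, which starts at $0$.

Fix $0<\delta<\min(\epsilon/2,1/(2n))$. Consider a reference population of unit-wealth Kelly bettors, half of them optimists with $p_1=1/n+\delta$ and half pessimists with $p_1=1/n-\delta$. Choose $\ell>0$ so that $[-2\ell,2\ell]$ lies strictly between their values of $x_1$.

At $b=\infty$, equation (4) gives $z_i=p_i/\pi_i-1$, so

$$\mathbb Er_1=\frac{1/n-\pi_1}{\pi_1(1-\pi_1)},$$

whose sign is opposite to that of $\xi$. By Lemma 1(5) and compactness, there are $b_0,m,M,\zeta>0$ with $M/b_0\le\ell/2$ such that, for all $b\ge b_0$,

- $|r_1|\le M$ and $\max z\ge\zeta$ for both types when $|\xi|\le2\ell$;
- $\operatorname{sign}(\xi)\,\mathbb Er_1\le-m$ when $\ell\le|\xi|\le2\ell$.

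Put $\lambda=2m/M^2$. For $\xi\in[\ell,2\ell]$ and $0\le\gamma\le\lambda$, Hoeffding's lemma gives $\mathbb Ee^{\gamma r_1}\le e^{-\gamma m+\gamma^2M^2/2}\le1$. Since the schedule is nondecreasing, for each time $k$ the process $(e^{\lambda b_k\xi_t})_{t\ge k}$ is a supermartingale until $\xi_t$ leaves $[\ell,2\ell]$. From $\xi_k\in[\ell,3\ell/2]$, it therefore leaves to the right with probability at most $e^{-cb_k}$, where $c=\lambda\ell/2$.

A first exit from $[-2\ell,2\ell]$ to the right requires such an excursion for some $k$. The left side is treated in the same way. So $|\xi_t|\le2\ell$ for all $t\le T$ with at least the stated probability.

We now disguise the traders. For $D>0$, define a cautious utility by

$$\tilde u'(1+v)=\frac{e^{-D\chi(v)}}{1+v},\qquad\chi(v)=\min(1,v_+/\zeta).$$

Compared with logarithmic utility, this adds $D$ to $h_b(v)$ for $v\ge\zeta$ and nothing for $v\le0$. Give either reference type this utility, multiply her belief in her favoured outcomes by $e^D$, and renormalize. Up to a common constant, this adds $D$ to $a_i$ for those outcomes.

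When $|\xi|\le2\ell$, her old payoff is at least $\zeta$ on the favoured outcomes and negative on the rest. It therefore still solves (1) and (3), and she makes exactly the same trade.

For the first population, disguise only the pessimist, choosing $D$ so that $p_1=\delta$. For the second, disguise only the optimist, so that $p_1=1-\delta$. The mean beliefs are $1/(2n)+\delta$ and $1/2+1/(2n)-\delta$. Under the same sequence of optimists and pessimists, both paths follow the reference path until it leaves $[-2\ell,2\ell]$. $\square$

For $n=2$ the two means approach $1/4$ and $3/4$, the endpoints of Manski's interval at price $1/2$.

**Theorem 2.** *Let $n\ge2$ and $b_t\to\infty$. The price path reveals beliefs on the class of all cautious populations if and only if*

$$\liminf_{t\to\infty}\frac{b_t}{\log t}=0.$$

*If this condition fails, then for every $\epsilon>0$ there are two cautious populations whose mean beliefs differ by at least $1/2-\epsilon$, and whose entire price paths can be coupled to agree with probability at least $1-\epsilon$.*

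*Proof.* Suppose the schedule is slow. The proof of Theorem 1(c) used only full compatibility and the conclusion of Lemma 4. That conclusion holds here by case (i) of the lemma. So $P$ is almost surely the only fully compatible distribution, and $\Psi$ returns it.

Otherwise, $b_t\ge\gamma\log(t+1)$ for all $t$ and some $\gamma>0$. A trader with wealth $W$ and utility $w\mapsto u(w/W)$ moves the price at liquidity $b$ exactly as a unit-wealth trader with utility $u$ does at liquidity $b/W$. Rescale the populations of Proposition 1 in this way, with $W\le b_1/b_0$. The probability that their paths ever differ is at most $2\sum_t(t+1)^{-c\gamma/W}$, which tends to zero with $W$. On the event that the paths agree, no map can return both belief distributions. $\square$

For $b_t=b\sqrt t$ with $b$ large, the conclusion already holds at unit wealth.

## 6 Market making as experimental design

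At constant liquidity $b$, Proposition 1 shows that the LMSR can need $e^{\Omega(b)}$ trades to estimate the mean belief even roughly. We now ask how well one can do if, as [7] envisaged, a general learning algorithm sets the prices.

A *quoting market maker* chooses in each round an interior price and a liquidity of at least $b$, possibly adaptively and at random. The trader trades against the corresponding LMSR, and the market maker observes her payoff vector $z_t$. It has *budget* $B$ if $\sum_{t\le T}z_{t,i}\le B$ for every outcome $i$ and every sequence of traders of wealth at most one.

Call $S=-\min z$ a trader's *stake*. For $\eta,\sigma>0$, let $\mathcal C(\eta,\sigma)$ be the class of populations such that

- $W\le1$ and $\min p\ge\eta$;
- $\mathbb ES\ge\sigma$ at liquidity $b$ and every price with $\min\pi\ge\eta/n$.

The second condition says that trade does not dry up. Lemma 1(2) gives $S\ge(\max z-\min z)\min\pi$. So by Lemma 1(3), a population that satisfies the first condition and is not unanimous satisfies the second for some $\sigma$ independent of $b\ge1$. In particular this covers the populations of Proposition 1.

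**Theorem 3.** *Let $b\ge4$, $B\ge3b\log n$ and $N=\min(T,B+T/b)$. Write $\bar p=\mathbb Ep$.*

1. *There is a quoting market maker with budget $B$ and an estimate $\hat p$ such that $\mathbb E\|\hat p-\bar p\|_2^2\le C/N$ on $\mathcal C(\eta,\sigma)$, where $C$ depends only on $n,\eta,\sigma$.*
2. *Let $n=2$, $\eta\le1/8$ and $\sigma\le1/2$. For every quoting market maker with budget $B$ and every estimate, $\mathbb E\|\hat p-\bar p\|_2^2\ge2^{-18}/N$ for some population in $\mathcal C(\eta,\sigma)$.*

The construction pays for random quotes out of slippage. Revenue has previously been used to pay for market depth [16]. The sampling step is the classical exponential race of discrete choice theory [21].

*Proof of part 1.* Always offer liquidity $b$. Keep a reference price $\bar\pi$, initially uniform, and a reserve $R$, initially $B-2b\log n\ge B/3$. Put $\Lambda=n/\eta$. There are two kinds of round.

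- If $R\ge\Lambda$, run a *probe*. Subtract $\Lambda$ from $R$, draw independent unit exponentials $E_1,\dots,E_n$, and quote $\pi_i\propto\min(E_i,\min_kE_k/\eta)$. Record the outcome in which the trader's payoff is largest.
- Otherwise run an *ordinary round*, quoting $\bar\pi$. If the trader moves the price to $\pi'$, put $Z=\sum_i\sqrt{\bar\pi_i\pi_i'}\le1$. Replace $\bar\pi_i$ by $\sqrt{\bar\pi_i\pi_i'}/Z$, and add $f=-2b\log Z$ to $R$.

Let $m$ be the number of probes. The estimate $\hat p$ is the empirical distribution of the recorded outcomes, or the uniform distribution if $m=0$.

We first check the budget. In an ordinary round, $z_i=2b\log(\bar\pi_i^{\rm new}/\bar\pi_i)-f$. These payoffs sum to at most $2b\log n-\sum f$. A probe has $\min\pi\ge\eta/n$, so it pays at most $\Lambda$ by Lemma 1(2). Since $R\ge0$ throughout, the total is at most $B$.

Next we check that probes are unbiased. An index with $E_i\ge\min_kE_k/\eta$ maximizes neither $p_i/E_i$ nor $p_i/\pi_i$, because it loses to the index with the smallest $E_k$. The two vectors therefore have the same maximizer. The variables $E_i/p_i$ are independent exponentials with rates $p_i$, so this maximizer is $i$ with probability $p_i$. By Lemma 1(1), it is the recorded outcome. Each record thus has law $\bar p$.

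We may generate probes and ordinary rounds from two independent streams of traders. Then $m$ depends only on the ordinary stream, and

$$\mathbb E\|\hat p-\bar p\|_2^2\le\mathbb E\frac1{\max(m,1)}\le\mathbb E\frac3{m+2}.\tag{7}$$

It remains to bound $m$ from below. By Lemma 1(1), all ratios $\bar\pi_i/\bar\pi_k$ stay in $[\eta,1/\eta]$, so $\min\bar\pi\ge\eta/n$. An ordinary round with stake $S$ therefore has

$$f\ge2b(1-Z)=b\sum_i\bar\pi_i(e^{z_i/(2b)}-1)^2\ge\frac{\eta S^2}{16nb}.$$

Each $S^2$ lies in $[0,1]$ and has conditional mean at least $\sigma^2$. By the Azuma–Hoeffding inequality, the first $\lceil T/2\rceil$ values in the ordinary stream sum to at least $\sigma^2T/4$, except with probability $e^{-\sigma^4T/4}$.

Outside this exceptional event, either $m\ge T/2$ or all those ordinary rounds take place. In the latter case, since $R<\Lambda$ just before the last ordinary round,

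$$\Lambda(m+2)\ge\frac B3+\frac{\eta\sigma^2T}{64nb}.$$

Here we bounded that last round's term $\eta S^2/(16nb)$ by $\Lambda$. In both cases $m+2\ge c'N$ for some $c'=c'(n,\eta,\sigma)>0$. Now use (7) and $N\le T$. $\square$

*Proof of part 2.* Identify beliefs and prices with their first coordinates. Let $\delta=1/(32\sqrt N)$. Consider two populations of risk-neutral traders with unit wealth, in which the beliefs $1/4$, $3/4$ and $7/8$ have probabilities $1/2$, $1/4\pm\delta$ and $1/4\mp\delta$.

Such a trader moves the price towards her belief until she reaches it or has staked her wealth. Since $b\ge4$, both optimistic types stake everything when $\pi\le2/3$, and the pessimist does so when $\pi\ge1/3$. So both populations lie in $\mathcal C(\eta,\sigma)$, and their trades have the same law at any quote in $I=[1/3,2/3]$.

We show that quotes outside $I$ are expensive. At liquidity $\beta\ge b$, a trade from $\pi$ to $\pi'$ has

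$$\frac{z_1+z_2}2=\frac\beta2\log\frac{\pi'(1-\pi')}{\pi(1-\pi)}.$$

If $\pi\le1/2$, the optimists stake everything on outcome 1. The pessimist leaves the price in $[\pi e^{-1/\beta},1/2]$, so her value of this quantity is at least what it would be if she staked everything on outcome 2. The case $\pi\ge1/2$ is symmetric. With $\varepsilon=1-e^{-1/\beta}$ and $\rho=(1-\pi)/\pi$, both populations therefore satisfy

$$4\,\mathbb E\frac{z_1+z_2}2\ge\beta\log\big[(1+\rho\varepsilon)(1+\varepsilon/\rho)\big]-2\ge\beta\log(1+k\varepsilon)-2\ge k-2-\frac{k+k^2}{2\beta}$$

for any $0\le k\le\rho+1/\rho$. Taking $k=2$ on $I$ and $k=5/2$ off $I$ gives

$$\mathbb E\frac{z_1+z_2}2\ge\frac18\mathbf 1\{\pi\notin I\}-\frac2b.$$

Summed over all rounds, the left side is at most $B$. So the expected number of quotes outside $I$ is at most $\min(T,8B+16T/b)\le16N$.

The Kullback–Leibler divergence between the two type distributions is $2\delta\log\frac{1+4\delta}{1-4\delta}\le32\delta^2$. By the chain rule and data processing, the divergence between the two trading histories is at most $512N\delta^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

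The mean beliefs differ by $\delta/4$. By Le Cam's two-point argument [12], under one of the populations the estimate errs by at least $\delta/8$ with probability at least $1/4$. Its mean squared error is then at least $\delta^2/256=2^{-18}/N$. $\square$

## 7 Conclusion and future work

In the stochastic model of [7], one need not know traders' risk preferences or wealths in order to learn their beliefs. The information lies in the way prices fluctuate, and raising liquidity at rate $\log t$ or faster can remove it permanently. This cost of liquidity is separate from the slippage and inventory risk that adaptive market makers currently balance [15]. A market maker that sets its own quotes can buy the information back, at the rate given by Theorem 3.

Several questions remain. With three or more outcomes and fixed liquidity, Theorem 1 covers belief distributions with a singular continuous part only under condition (c), and we do not know whether that condition can be dropped. Our proofs also use the fact that the LMSR moves every price ratio towards the trader's own, so other cost functions need a new argument. Finally, our traders, like those of [7], trade once and do not learn from prices. It would be interesting to know what a path reveals when they do learn.
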